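# GAPS BETWEEN TESTING BOUNDS AND MINIMAX HELLINGER RATES UNDER POLYNOMIAL ENTROPY

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a class of densities whose Hellinger entropy is of order $u^{-\gamma}$. Let $r_n$ be its minimax rate and $t_n$ the best lower bound obtainable by testing among separated members of $\mathscr F$. Under an integrable envelope, both are known to lie between $(n\log n)^{-1/(2+\gamma)}$ and $n^{-1/(2+\gamma)}$. We show that, for each fixed $k$, these two extremes are the minimax rates of two bounded classes whose $k$-point subexperiments are equivalent. We also find all possible pairs of exponents of $(r_n,t_n)$ in two settings: rates of the form $(n\log^a n)^{-1/(2+\gamma)}$ under an integrable envelope, and powers of $n$ when no envelope is assumed. In the first setting the largest ratio $r_n/t_n$ is of order $(\log n)^{1/(4+\gamma)}$. In the second it can be a power of $n$: for every $\gamma>0$ there is a class with $r_n\asymp n^{-1/(2+\gamma)}$ and $t_n\asymp n^{-(2+\gamma)/(4+4\gamma)}$.

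*Key words and phrases.* Hellinger distance, metric entropy, Fano's lemma, minimax lower bound, equivalent experiments.

**1. Introduction.** Suppose that $Y_1,\ldots,Y_n$ are independent observations from an unknown member $p$ of a class $\mathscr F$ of densities, and write $P^n$ for their joint law. Errors are measured by the Hellinger distance $d(p,q)=\|p^{1/2}-q^{1/2}\|_2$. Let $B(p,u)$ be the closed ball of radius $u$ about $p$, and let $H(u,\mathscr F)$ be the logarithm of the least number of such balls that cover $\mathscr F$. Our concern is with classes for which

$$H(u,\mathscr F)\asymp u^{-\gamma}\quad\text{as }u\to0,\tag{1.1}$$

where $\gamma>0$. Estimators and tests may be randomized.

The *minimax rate* $r_n$ is the infimum of those $\varepsilon$ for which some estimator $\hat p$ has $\sup_{p\in\mathscr F}P^n(d(\hat p,p)>\varepsilon)\le1/4$. The standard way to bound it from below is to exhibit a difficult testing problem [Has'minskii (1978), Birgé (1983), Tsybakov (2009), Chapter 2]. Call a finite set $S\subset\mathscr F$ *$\varepsilon$-separated* if its members are at mutual distance at least $\varepsilon$. Call it *$n$-testable* if some test $\phi$ has $P^n(\phi\ne p)\le1/4$ for all $p\in S$. Define the *testing rate*

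$$t_n=\sup\{\varepsilon:\text{ some }\varepsilon\text{-separated }S\subset\mathscr F\text{ is not }n\text{-testable}\},$$

with $\sup\varnothing=0$. Then $r_n\ge t_n/2$. This is the most that the reduction can give, whichever set $S$ is chosen and however sharply its error probability is computed.

If (1.1) holds and $\mathscr F$ has an integrable envelope, then

$$(n\log n)^{-1/(2+\gamma)}\lesssim t_n\lesssim r_n\lesssim n^{-1/(2+\gamma)}.\tag{1.2}$$

The last inequality is due to Le Cam (1973) and Birgé (1983) and needs no envelope. The first is in essence Theorem 7 of Wong and Shen (1995), which is stated there for local entropy. The two ends can be brought together when Kullback–Leibler numbers are comparable to squared Hellinger distances; see Yang and Barron (1999), Shrotriya and Neykov (2022) and Jia, Polyanskiy and Wu (2023). General results without this comparability, such as those of Bilodeau, Foster and Roy (2023), retain logarithmic gaps. We ask whether the logarithm in (1.2) is needed, whether a better choice of $S$ would always give the true rate, and what happens without the envelope.

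We shall use Fano's lemma in the following form. Here KL denotes the Kullback–Leibler number.

LEMMA 1. *Let $\pi$ be a finitely supported prior on $\mathscr F$. For each $p$ in its support, let $R_p$ be a law within variation distance $1/4$ of $P^m$. Suppose that $\sum_p\pi(p)\,\mathrm{KL}(R_p,Q)\le I$ for some law $Q$. If $\pi(B(p,\varepsilon))<e^{-4I-3}$ for every $p$ in the support, then $t_m\ge\varepsilon$.*

PROOF. The support points with $\mathrm{KL}(R_p,Q)\le2I$ have mass at least $1/2$. Let $S$ be a maximal $\varepsilon$-separated set of such points. The $\varepsilon$-balls about $S$ cover them, so $\log|S|>4I+3-\log2>2(2I+\log2)$. By Fano's lemma, every test has $R_p(\phi\ne p)>1/2$ for some $p\in S$. For this $p$ we have $P^m(\phi\ne p)>1/4$. □

In Section 2 we prove a converse, which turns an upper bound for the testing rate into an estimator. In Section 3 we construct classes for which this converse is sharp.

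In Section 4 we treat classes with an integrable envelope. Under (1.1), the rates

$$r_n\asymp(n\log^an)^{-1/(2+\gamma)},\qquad t_n\asymp(n\log^bn)^{-1/(2+\gamma)}\tag{1.3}$$

can occur together if and only if

$$0\le a\le b\le1\quad\text{and}\quad(2+\gamma)b\le\gamma+(4+\gamma)a.\tag{1.4}$$

The point $a=b=1$ shows that the lower bound of Wong and Shen is attained. Points with $a<b$ give bounded classes for which no separated set yields the true rate. Among rates of the form (1.3), the best choice of $S$ reduces the gap $(\log n)^{1/(2+\gamma)}$ in (1.2) to $(\log n)^{1/(4+\gamma)}$, and no further.

In Section 5 we drop the envelope. It is familiar that entropy may then overstate the minimax rate, since densities with disjoint supports are easy to tell apart. We find that testing may also understate it by a power of $n$. Under (1.1), the rates $r_n\asymp n^{-1/\alpha}$ and $t_n\asymp n^{-1/\beta}$ can occur together if and only if

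$$2\le\beta\le\alpha\quad\text{and}\quad\sum_{i=0}^k\bigl(\alpha-2(\beta/2)^i\bigr)\le\gamma(\beta/2)^k\quad\text{for all }k\ge0.\tag{1.5}$$

In Section 6 we show that the gap in (1.2) cannot be closed by replacing the Hellinger distance with another discrepancy between members of $\mathscr F$. For any fixed $k$, both ends are attained by bounded classes with equivalent $k$-point subexperiments.

In the construction of Section 3, each density carries a component of small mass which serves as a label. A separated set contains so few labels that they are easy to read. The whole class contains so many that a randomly chosen label looks like noise. Labels of small mass were used by Ben-David, Bie, Kamath and Lechner (2023) to separate learning from robust learning in variation distance. Unions of shrinking finite classes were used by Lechner and Ben-David (2023) to show that no dimension characterizes learnability in that distance. We borrow both devices. The hiding of labels is a form of the soft covering argument of Wyner (1975).

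Lower bounds that compare mixtures of product measures are not limited by $t_n$, and our lower bounds for $r_n$ in Section 3 are of this kind. Such bounds are well known to be needed for functionals [Lepski, Nemirovski and Spokoiny (1999)]; Chen, Foster, Han, Qian, Rakhlin and Xu (2024) give a general framework. The present results show that separated sets are also insufficient for estimating the density itself in Hellinger distance. Our classes are built for this purpose and are not convex.

**2. Estimators obtained from bounds on the testing rate.** In this section $\mathscr F$ is any totally bounded class. We use repeatedly that the variation distance between $P^n$ and $Q^n$ is at most $n^{1/2}d(p,q)$. Put

$$\tau_m=t_m+m^{-1/2},\qquad u_m=\frac1{8m^{1/2}},\qquad J_n(\mathscr G)=\inf_Q\sup_{p\in\mathscr G}\mathrm{KL}(P^n,Q),$$

where $Q$ ranges over all laws for $n$ observations.

2.1. *Reduction to a list.* Some block of $m$ observations adds little information to the blocks before it. By Lemma 1, the posterior distribution at that time must be concentrated on few balls. Yang and Barron (1999) use the same averaging over the sample to bound predictive risk.

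LEMMA 2. *Let $\mathscr G\subset\mathscr F$ be nonempty, $1\le m\le n$, $0<\eta<1$ and $J=\min\{J_n(\mathscr G),H(u_m,\mathscr G)\}$. There is a rule which uses $n$ observations to select, from a fixed finite subset of $\mathscr G$, a nonempty list $\mathscr L$ such that*

$$\log|\mathscr L|\le C_\eta(1+mJ/n),\qquad\sup_{p\in\mathscr G}P^n\bigl(d(p,\mathscr L)>3\tau_m\bigr)\le\eta.$$

*The constant $C_\eta$ depends only on $\eta$.*

PROOF. Let $\mathscr G_0\subset\mathscr G$ be a finite net of radius $\eta/(4n^{1/2})$. Partition it into at most $e^{H(u_m,\mathscr G)}$ cells of diameter at most $2u_m$, and choose a representative in each. Put

$$k=\lfloor n/m\rfloor,\qquad D=\frac{64J}{k\eta^2}+3+\log\frac4\eta.$$

First let $p$ be drawn from a prior on $\mathscr G_0$, and let $X$ be the representative of its cell. Form $k$ blocks $Z_1,\ldots,Z_k$ of $m$ observations each. The mutual information $I(X;Z_1,\ldots,Z_k)$ is at most the entropy of $X$. By data processing it is also at most $J_n(\mathscr G)$. Hence it is at most $J$. The chain rule gives an index $i$ with

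$$I(X;Z_i\mid W)\le J/k,\qquad W=(Z_1,\ldots,Z_{i-1}).$$

Given $W$, let $\pi_W$ be the law of $X$, let $Q_W$ be the law of $Z_i$, and let $R_{x,W}$ be the law of $Z_i$ given also $X=x$. The last is a mixture of product measures from one cell, so it is within variation distance $1/4$ of the $m$-fold product of $x$. By Markov's inequality,

$$\sum_x\pi_W(x)\,\mathrm{KL}(R_{x,W},Q_W)\le\frac{4J}{k\eta}\tag{2.1}$$

with probability at least $1-\eta/4$.

Call a representative $x$ heavy if $\pi_W(B(x,\tau_m))\ge e^{-D}$, and light otherwise. Suppose that (2.1) holds and that the light representatives have mass at least $\eta/4$. Then $\pi_W$, conditioned on them, satisfies the hypotheses of Lemma 1 with $I=16J/(k\eta^2)$ and $\varepsilon=\tau_m$. This is impossible because $\tau_m>t_m$. It follows that $X$ is light with probability at most $\eta/2$.

Let $\mathscr L$ be a maximal set of heavy representatives at mutual distance greater than $2\tau_m$, or an arbitrary singleton if none is heavy. The $\tau_m$-balls about these representatives are disjoint, so $|\mathscr L|\le e^D$. If $X$ is heavy, then $d(p,\mathscr L)\le2\tau_m+2u_m$.

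Thus for every prior there is a rule, with lists of size at most $e^D$, which fails to reach this accuracy with average probability at most $\eta/2$. The failure probabilities of randomized rules form a convex subset of $[0,1]^{\mathscr G_0}$. By the separating hyperplane theorem, some rule fails with probability at most $3\eta/4$ at every member of $\mathscr G_0$. Passing from $\mathscr G_0$ to $\mathscr G$ adds at most $\eta/4$ to the probability and $\eta/(4n^{1/2})$ to the radius. □

2.2. *Inequalities between the two rates.* We recall the following result of Le Cam and Birgé [see Birgé (1983, 2006)]. There is an absolute constant $C_0$ such that, for any finite set $\mathscr L$ of densities and any $\delta>0$, some estimator satisfies

$$P^n\Bigl(d^2(\hat p,p)>C_0\Bigl[\delta^2+\frac{1+\log|\mathscr L|}{n}\Bigr]\Bigr)\le\frac18\quad\text{whenever }d(p,\mathscr L)\le\delta.\tag{2.2}$$

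Applied to a net, this gives the last inequality in (1.2).

THEOREM 1. *Let $\mathscr F$ be totally bounded.*

(i) *There is an absolute constant $C$ such that, for $1\le m\le n$,*

$$r_{2n}^2\le C\Bigl(\tau_m^2+\frac{mJ_n(\mathscr F)}{n^2}\Bigr).$$

(ii) *Let $k\ge1$, and let $m_0,\ldots,m_{k-1}\le n$ be positive integers with $3\tau_{m_i}\le u_{m_{i-1}}$ for $1\le i<k$. Then, with $C_k$ depending only on $k$,*

$$r_{(k+1)n}^2\le C_k\Bigl(\tau_{m_0}^2+\frac{H(u_{m_{k-1}},\mathscr F)}{n}\prod_{i=0}^{k-1}\frac{m_i}{n}\Bigr).$$

PROOF. (i) Apply Lemma 2 with $\eta=1/8$ to one half of the sample and (2.2) to the other. Terms of order $1/n$ are absorbed by $\tau_m^2$.

(ii) Apply Lemma 2 with $\eta=1/(8k)$ to $k$ independent samples of size $n$, taking $m=m_{k-1},\ldots,m_0$ in turn. Begin with $\mathscr G=\mathscr F$. After the stage that uses $m_i$, $i\ge1$, let $\mathscr G$ consist of the members of $\mathscr F$ within $3\tau_{m_i}$ of the list $\mathscr L$ just obtained. Then $H(u_{m_{i-1}},\mathscr G)\le\log|\mathscr L|$. Only finitely many classes $\mathscr G$ can arise, so the rule is measurable.

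Since $m_i\le n$, the logarithm of the size of the last list is at most $C_k'(1+H(u_{m_{k-1}},\mathscr F)\prod_i(m_i/n))$. With probability at least $7/8$, this list comes within $3\tau_{m_0}$ of $p$. Apply (2.2) to one further sample. □

**3. Classes built from independent sets.** All densities in this section are with respect to Lebesgue measure on $[0,1]$.

3.1. *Reading and hiding a label.* Let $\nu$ be the uniform law on an interval $U$, and let $\ell\ge1$. Choose subsets $A_1,\ldots,A_N$ of $U$ which are independent under $\nu$, with $\nu(A_i)=2^{-\ell}$. Successive subdivision of $U$ produces such sets. Let $\nu_i$ be the uniform law on $A_i$.

LEMMA 3. (i) *Suppose that $N\le2^D$ and that the law of an observation, restricted to $U$, is $w\nu_i$. Let $m\ge32w^{-1}(1+D/\ell)$. Then, with probability at least $3/4$, some of $m$ observations fall in $U$, and $A_i$ is the only one of the sets which contains all that do.*

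(ii) *The variation distance between $N^{-1}\sum_i\nu_i^s$ and $\nu^s$ is at most $(2^{s\ell}/N)^{1/2}$.*

PROOF. (i) By Chernoff's bound, the number $s$ of observations in $U$ is at least $mw/2$ except with probability $e^{-mw/8}\le e^{-4}$. Given such an $s$, the chance that another set contains them all is at most $2^{D-s\ell}\le2^{-16}$.

(ii) Under $\nu^s$ the likelihood ratios $d\nu_i^s/d\nu^s$ are independent, with mean 1 and second moment $2^{s\ell}$. Their average therefore has variance at most $2^{s\ell}/N$. □

3.2. *Towers.* Let $p_*$ be the uniform density on $[0,1/2]$. A *tower* of height $h\ge0$ is specified by disjoint intervals $U_0,\ldots,U_h$ in $(1/2,1]$, weights $w_0\ge\cdots\ge w_h>0$ with sum at most 1, numbers $\ell_k\ge1$ and positive integers $D_k$. Its members are indexed by $\theta=(\theta_0,\ldots,\theta_h)$, where $1\le\theta_k\le2^{D_k}$.

In $U_k$ choose independent sets of relative measure $2^{-\ell_k}$, one for each prefix $(\theta_0,\ldots,\theta_k)$. Let $v_{k,\theta}$ be the uniform density on the set belonging to the prefix of $\theta$, and put

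$$p_\theta=\Bigl(1-\sum_{k=0}^hw_k\Bigr)p_*+\sum_{k=0}^hw_kv_{k,\theta}.$$

If $\theta$ and $\theta'$ first differ in coordinate $k$, then $d^2(p_\theta,p_{\theta'})=2\sum_{i\ge k}w_i(1-2^{-\ell_i})$. Hence

$$w_k\le d^2(p_\theta,p_{\theta'})\le2(h+1)w_k,\qquad d^2(p_\theta,p_*)\le2(h+1)w_0.\tag{3.1}$$

LEMMA 4. *Let $\mathscr F$ contain such a tower.*

(i) *If $D_k\ge8(h+1)(1+nw_k\ell_k)$ for all $k$, then $r_n\ge w_0^{1/2}/2$.*

(ii) *If $D_0\ge8$ and $m\sum_kw_k\min(1,\ell_k/D_0)\le1/(8(h+1))$, then $t_m\ge w_0^{1/2}$.*

PROOF. Condition on the interval in which each observation falls. The law of this information does not depend on $\theta$. Let $s_k$ be the number of observations in $U_k$. We use the following elementary fact: if $N$ laws have densities at most $B$ with respect to one probability measure, then any test among them has average success probability at most $B/N$.

(i) Give $\theta$ the uniform prior. By Markov's inequality, with probability at least $7/8$ we have $s_k\le8(h+1)nw_k$ for all $k$, and then $2^{s_k\ell_k-D_k}\le2^{-8(h+1)}$. Fix such counts.

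The coordinate $\theta_h$ affects only the observations in $U_h$. If $h\ge1$, average over $\theta_h$ with the other coordinates fixed. By Lemma 3(ii), these observations may be replaced by independent uniform points of $U_h$ at a cost of $2^{-4(h+1)}$ in variation distance. After this replacement $\theta_{h-1}$ affects only the observations in $U_{h-1}$, and we continue down to $U_1$. In the resulting experiment only the observations in $U_0$ depend on $\theta_0$, so $\theta_0$ is guessed with probability at most $2^{s_0\ell_0-D_0}$.

In the original experiment, therefore, $\theta_0$ is guessed with probability at most $1/8+h2^{-4(h+1)}+2^{-8}<3/4$. By (3.1), an estimate with error less than $w_0^{1/2}/2$ determines $\theta_0$.

(ii) The $2^{D_0}$ members with $\theta_1=\cdots=\theta_h=1$ are $w_0^{1/2}$-separated. Given the counts, a test among them has average success probability at most $2^{\sum s_k\ell_k-D_0}$. Since $s_k$ is an integer with mean $mw_k$,

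$$P\Bigl(s_k\ell_k>\frac{D_0}{2(h+1)}\Bigr)\le2(h+1)\,mw_k\min(1,\ell_k/D_0).$$

These probabilities sum to at most $1/4$. The average success probability is thus at most $1/4+2^{-D_0/2}<3/4$. □

3.3. *Unions of towers.* Let $N_t\le N_r$ be two functions of the form $\varepsilon^{-c}(\log_2(1/\varepsilon))^{-c'}$ with $c>0$. They will be the sample sizes needed for testing and for estimation at accuracy $\varepsilon$. Fix $h$. For each large $j$, write $\varepsilon=2^{-j}$ and $n=\lceil N_r(\varepsilon)\rceil$, and suppose that we are given

$$\varepsilon^2=w_0\ge\cdots\ge w_h\ge1/n,\qquad\ell_0=1,\qquad\ell_1,\ldots,\ell_h,\ell_*\ge1.$$

Set

$$D_k=\lceil8(h+1)(1+nw_k\ell_k)\rceil\asymp nw_k\ell_k.\tag{3.2}$$

LEMMA 5. *Assume that, uniformly in $j$:*

(a) *$D_0\lesssim\cdots\lesssim D_h$, and $D_k\lesssim w_k^{-\gamma/2}$ for all $k$.*

(b) *$w_{k+1}^{-1}(1+D_k/\ell_{k+1})\lesssim N_t(w_k^{1/2})$ for $k<h$, and $n\lesssim N_t(w_h^{1/2})$.*

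(c) *$w_k\min(1,\ell_k/D_0)\lesssim1/N_t(\varepsilon)$ for $1\le k\le h$.*

(d) *$\varepsilon^{-2}(1+\varepsilon^{-\gamma}/\ell_*)\lesssim N_t(\varepsilon)$.*

*Then there is a class satisfying* (1.1) *with $N_r(r_m)\asymp m$ and $N_t(t_m)\asymp m$. If $\ell_*$ and all the $\ell_k$ are at most $j$, its members are bounded by 2.*

PROOF. For each $j\ge j_0$, build a main tower with the given parameters. Build also an auxiliary tower of height 0 with parameters $\varepsilon^2$, $\ell_*$ and $\lceil\varepsilon^{-\gamma}\rceil$. Give each of the $h+2$ intervals length $\varepsilon$. For large $j_0$ the intervals of all the towers fit disjointly in $(1/2,1]$. Let $\mathscr F$ be the union of the towers. Under the last hypothesis, the densities are at most $\varepsilon^22^j/\varepsilon=1$ on $(1/2,1]$, and hence at most 2 everywhere.

Fix a small $\delta$. Call a tower small if $8(h+1)w_0<\delta^2$, and large otherwise. By (3.1), members of small towers are at distance less than $\delta/2$ from $p_*$. There are $O(\log(1/\delta))$ large towers. The *depth* of a large tower is the largest $k$ with $8(h+1)w_k\ge\delta^2$. Members that agree in $(\theta_0,\ldots,\theta_k)$ are then at distance less than $\delta/2$. By (a), the number of these prefixes is $2^{O(D_k)}$, and $D_k\lesssim\delta^{-\gamma}$. This proves the upper bound in (1.1). The auxiliary tower with $2\delta<\varepsilon\le4\delta$ gives the lower bound.

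We next bound the rates from above. An observation in an interval of a large tower identifies that tower. If there is no such observation, the estimator returns $p_*$. In the same event, a test for a $\delta$-separated set $S$ returns the member of $S$ that belongs to a small tower; there is at most one. It remains to treat each large tower separately.

Apply Lemma 3(i) to the last interval of the tower. By (3.2), the whole of $\theta$ is recovered from $O(n)$ observations in a main tower. By (d), it is recovered from $O(N_t(\varepsilon))$ observations in an auxiliary tower. Since $\varepsilon\gtrsim\delta$, we get $r_m\le\delta$ for $m\ge CN_r(\delta)$.

For testing, the auxiliary towers have just been handled. Consider a main tower of depth $k$. If $k=h$, recovering $\theta$ takes $O(n)=O(N_t(w_h^{1/2}))$ observations, by (b). If $k<h$, the members of $S$ in the tower have distinct prefixes $(\theta_0,\ldots,\theta_k)$. There are thus only $2^{O(D_k)}$ of them, and they have distinct sets in $U_{k+1}$. Apply Lemma 3(i) to these sets alone. By (b), $O(N_t(w_k^{1/2}))$ observations suffice. Since $w_k^{1/2}\gtrsim\delta$, we get $t_m\le\delta$ for $m\ge CN_t(\delta)$.

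For the lower bounds, Lemma 4(i) gives $r_n\ge\varepsilon/2$. Also $w_0/D_0\le1/n\le1/N_t(\varepsilon)$, so (c) and Lemma 4(ii) give $t_m\ge\varepsilon$ for $m\le cN_t(\varepsilon)$, with some $c>0$. Both rates are nonincreasing, and halving $\varepsilon$ changes $N_r$ and $N_t$ by bounded factors. The lemma follows. □

**4. Classes with an integrable envelope.** We can now say how far the lower bound in (1.2) can be improved.

THEOREM 2. *Let $\gamma>0$, and consider classes that satisfy* (1.1) *and have an integrable envelope.*

(i) *For each such class, $r_n\lesssim t_m$ whenever $m$ is large and $n\ge m(\log m)^{(2+\gamma)/(4+\gamma)}$.*

(ii) *There is such a class with the rates* (1.3) *if and only if* (1.4) *holds. It can then be taken to consist of densities on $[0,1]$ bounded by 2.*

PROOF. Let $M$ be the envelope. For each center $s$ of a minimal covering by $u$-balls, put $q=(1-u^2)s+u^2M/\int M$. If $p\in\mathscr F\cap B(s,u)$, then $d(p,q)\le3u$ and $p/q\le u^{-2}\int M$. Theorem 5 of Wong and Shen (1995) implies that, for small $\varepsilon$, the conditions $d(p,q)\le\varepsilon$ and $p/q\le V$ give $\mathrm{KL}(p,q)\le C\varepsilon^2\log(V/\varepsilon)$. Hence $\mathrm{KL}(p,q)\lesssim u^2\log(1/u)$.

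Following Yang and Barron (1999), take $Q$ to be the average of the $n$-fold products of these densities $q$. With $u=(n\log n)^{-1/(2+\gamma)}$ we obtain

$$J_n(\mathscr F)\le H(u,\mathscr F)+Cnu^2\log(1/u)\lesssim(n\log n)^{\gamma/(2+\gamma)}.\tag{4.1}$$

The class contains at least $e^{H(\varepsilon,\mathscr F)}$ points at mutual distance greater than $\varepsilon$. Apply Lemma 1 to the uniform prior on them, with $\varepsilon$ a small multiple of $u$. By (4.1) this gives the first inequality in (1.2). In particular, $\tau_m\asymp t_m$.

If $n\asymp m\log^\sigma m$ with $\sigma>0$, Theorem 1(i) and (4.1) yield

$$r_{2n}^2\lesssim t_m^2+m^{-2/(2+\gamma)}(\log m)^{(\gamma-(4+\gamma)\sigma)/(2+\gamma)}.\tag{4.2}$$

For $\sigma=(2+\gamma)/(4+\gamma)$, the last term is $(m\log m)^{-2/(2+\gamma)}\lesssim t_m^2$. This proves (i).

Suppose that (1.3) holds. Then $0\le a\le b\le1$ by (1.2). For $\sigma=(\gamma+2b)/(4+\gamma)$, the two terms on the right of (4.2) have the same order. Therefore $a+\sigma\ge b$, which is the remaining inequality in (1.4).

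Conversely, assume (1.4). We apply Lemma 5 with $h=1$ and, for $\varepsilon=2^{-j}$,

$$N_r(\varepsilon)=\varepsilon^{-2-\gamma}j^{-a},\quad N_t(\varepsilon)=\varepsilon^{-2-\gamma}j^{-b},\quad w_1=\varepsilon^2j^{b-a-1},\quad\ell_1=\ell_*=j.$$

For large $j$ we have $w_0\ge w_1\ge1/n$, and

$$D_0\asymp\varepsilon^{-\gamma}j^{-a},\qquad D_1\asymp\varepsilon^{-\gamma}j^{b-2a}.$$

The bounds $D_0\lesssim w_0^{-\gamma/2}$ and $D_0\lesssim D_1$ hold since $0\le a\le b$. The bound $D_1\lesssim w_1^{-\gamma/2}$ says that $b-2a\le\gamma(1+a-b)/2$, which is the last inequality in (1.4). This verifies (a).

Next, $D_0/(w_1j)\asymp N_t(\varepsilon)$ and $D_0\gtrsim j$. These give (c) and the first part of (b). Since $b\le1$,

$$n\asymp\frac{D_1}{w_1j}\lesssim\frac{w_1^{-1-\gamma/2}}{j}\lesssim N_t(w_1^{1/2}),$$

which is the second part of (b). Condition (d) also follows from $b\le1$. □

COROLLARY 1. *For the classes in Theorem 2 with rates of the form* (1.3),

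$$r_n/t_n\lesssim(\log n)^{1/(4+\gamma)},$$

*and this order is attained. The exponent in Theorem 2*(i) *cannot be lowered.*

PROOF. By (1.4), $b-a\le(\gamma+2b)/(4+\gamma)\le(2+\gamma)/(4+\gamma)$. Equality holds at $a=2/(4+\gamma)$, $b=1$. For that class, $r_n\lesssim t_m$ with $n\asymp m\log^\sigma m$ requires $\sigma\ge1-a$. □

**5. Classes without an envelope.** Without an envelope, a single observation from a label can identify a member of a large separated set. The labels then form a difficult testing problem of their own at a finer scale, and they may have to be labelled in turn. This accounts for the sequence of inequalities in (1.5).

THEOREM 3. *Let $\alpha,\beta,\gamma>0$. There is a class satisfying* (1.1) *with $r_n\asymp n^{-1/\alpha}$ and $t_n\asymp n^{-1/\beta}$ if and only if* (1.5) *holds.*

PROOF. Write $x=\beta/2$, and suppose that the class exists. Since $r_n\ge t_n/2$, we have $\beta\le\alpha$. The class is infinite and totally bounded, so it contains pairs at arbitrarily small distances $\delta>0$. Such a pair is not $n$-testable when $n\le1/(16\delta^2)$. Hence $\beta\ge2$, and $\tau_m\le Am^{-1/\beta}$ for some $A$. The case $k=0$ of (1.5) reads $\alpha\le2+\gamma$ and follows from (2.2).

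Let $k\ge1$ and $2x^k<\alpha$. For small $\varepsilon$ put

$$n=\lceil\varepsilon^{-\alpha}\rceil,\qquad m_0=\lceil B\varepsilon^{-\beta}\rceil,\qquad m_i=\lceil(24A\,m_{i-1}^{1/2})^\beta\rceil.$$

Then $3\tau_{m_i}\le u_{m_{i-1}}$ and $m_i\asymp\varepsilon^{-2x^{i+1}}$. In particular $m_i\le n$ for $i<k$, once $\varepsilon$ is small. Choose the constant $B$ so large that $C_k\tau_{m_0}^2\le r_{(k+1)n}^2/2$. Theorem 1(ii) gives

$$\varepsilon^2\lesssim\varepsilon^{\alpha-\gamma x^k}\prod_{i=1}^k\varepsilon^{\alpha-2x^i}.$$

Letting $\varepsilon\to0$ proves the $k$th inequality. If instead $2x^k\ge\alpha$, the $k$th inequality follows from the preceding one, because $x\ge1$.

Conversely, assume (1.5). Let $h$ be the least nonnegative integer with $2x^{h+1}\ge\alpha$. It exists, since (1.5) forces $\alpha=2$ when $x=1$. Apply Lemma 5 with

$$N_r(\varepsilon)=\varepsilon^{-\alpha},\quad N_t(\varepsilon)=\varepsilon^{-\beta},\quad w_k=\varepsilon^{2x^k},\quad\ell_k=D_{k-1}\ (k\ge1),\quad\ell_*=\varepsilon^{-\gamma}.$$

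We have $2x^h\le\alpha$, so $w_h\ge1/n$. By (3.2), $D_k\asymp\prod_{i\le k}(nw_i)$, and (a) follows from (1.5). The first part of (b) holds because $w_{k+1}^{-1}=N_t(w_k^{1/2})$, and the second because $2x^{h+1}\ge\alpha$. Condition (c) holds because $w_k\le\varepsilon^\beta$ for $k\ge1$, and (d) because $\beta\ge2$. □

COROLLARY 2. *For every $\gamma>0$ there is a class satisfying* (1.1) *with*

$$r_n\asymp n^{-1/(2+\gamma)},\qquad t_n\asymp n^{-(2+\gamma)/(4+4\gamma)}.$$

*No class with this entropy and this minimax rate has a testing rate that is a faster power of $n$.*

PROOF. Let $\alpha=2+\gamma$. The inequality for $k=0$ is an equality. That for $k=1$ is $\alpha-2x\le\gamma(x-1)$, or $\beta\ge4(1+\gamma)/(2+\gamma)$. It implies the others, since then $\alpha-2x^k\le\gamma(x-1)\le\gamma(x^k-x^{k-1})$. □

REMARK. The testing rate in Corollary 2 is $o(n^{-1/4})$ for every $\gamma$, although the minimax rate can be an arbitrarily slow power of $n$. For $\gamma=2$, the minimax rate is $n^{-1/4}$ and the testing rate is $n^{-1/3}$.

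**6. Classes with equivalent subexperiments.** Call two classes $\{f_\lambda\}$ and $\{g_\lambda\}$ with the same index set *$k$-equivalent* if, for any $k$ indices, the two subfamilies have sufficient statistics whose laws agree index by index. For $k\ge2$ this implies that corresponding pairs have the same Hellinger distance, the same Kullback–Leibler number and the same discrepancies $\rho_\alpha$ of Wong and Shen (1995). Every testing problem among $k$ members is also equally difficult in the two classes, at every sample size. The next proof adapts the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

THEOREM 4. *For every $\gamma>0$ and every fixed $k\ge2$, there are two $k$-equivalent classes of densities on $[0,1]$, bounded by 2 and satisfying* (1.1), *whose minimax rates are of orders $n^{-1/(2+\gamma)}$ and $(n\log n)^{-1/(2+\gamma)}$, respectively.*

PROOF. Fix distinct $\kappa_1,\ldots,\kappa_k\in[1/4,1/2]$. For large $j$ put $\kappa_0=\varepsilon=2^{-j}$. Lagrange interpolation gives coefficients $c_i$, bounded uniformly in $j$, such that $\psi(\kappa_0)=\sum_{i=1}^kc_i\psi(\kappa_i)$ for every polynomial $\psi$ of degree less than $k$. Let $Z=\sum c_i^+=1+\sum c_i^-$, and define two probability vectors by

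$$a_0=0,\quad a_i=c_i^+/Z,\qquad b_0=1/Z,\quad b_i=c_i^-/Z\qquad(1\le i\le k).$$

For every such polynomial,

$$\sum_{i=0}^ka_i\psi(\kappa_i)=\sum_{i=0}^kb_i\psi(\kappa_i).\tag{6.1}$$

Take intervals $U_0,\ldots,U_k\subset(1/2,1]$ of length $\varepsilon$, disjoint from each other and from those used for other values of $j$. Let $D=\lceil\varepsilon^{-\gamma}\rceil$. In $U_i$ choose independent sets $A_{i,\theta}$, $1\le\theta\le2^D$, of relative measure $\kappa_i$, and let $v_{i,\theta}$ be the uniform density on $A_{i,\theta}$. The two classes consist of the densities

$$f_{j,\theta}=(1-\varepsilon^2)p_*+\varepsilon^2\sum_ia_iv_{i,\theta},\qquad g_{j,\theta}=(1-\varepsilon^2)p_*+\varepsilon^2\sum_ib_iv_{i,\theta}.$$

They are bounded by 2. In either class, the members with a given $j$ are $\varepsilon$-separated and lie within $2^{1/2}\varepsilon$ of $p_*$. Hence (1.1) holds.

Choose $k$ indices. Let $V(y)$ be a fixed symbol on $[0,1/2]$. Elsewhere let it be the set of chosen indices $(j,\theta)$ for which $y$ lies in one of the corresponding sets $A_{i,\theta}$. On each interval $U_i$, the nonzero values of the chosen densities of either class coincide. By the factorization theorem, $V$ is sufficient for both subfamilies.

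Suppose that $s$ of the chosen indices have first coordinate $j$, and let $B$ be a set of these which contains $(j,\theta)$. Under $f_{j,\theta}$,

$$P(V=B)=\varepsilon^2\sum_ia_i\kappa_i^{|B|-1}(1-\kappa_i)^{s-|B|},$$

and the remaining mass $1-\varepsilon^2$ is on the fixed symbol. The polynomial here has degree $s-1<k$. By (6.1), the law of $V$ is the same under $g_{j,\theta}$. The classes are therefore $k$-equivalent.

For the first class, let $q_j$ be obtained from $f_{j,\theta}$ by replacing each $v_{i,\theta}$ with the uniform density on $U_i$. Since $a_0=0$, we have $\mathrm{KL}(f_{j,\theta},q_j)\le\varepsilon^2\log4$. Lemma 1, with the uniform prior on $\theta$, gives $t_n\ge\varepsilon/2$ for $n\le c\varepsilon^{-2-\gamma}$. With (1.2), this shows that $r_n\asymp n^{-1/(2+\gamma)}$.

For the second class, fix an accuracy $\delta$. Return $p_*$ unless some observation falls in an interval for which $2^{1/2}\varepsilon>\delta$. In that event $j$ is known, and we use the observations in $U_0$ to find $\theta$. Lemma 3(i) applies with $w=\varepsilon^2/Z$ and $\ell=j$. It shows that $O(\delta^{-2-\gamma}/\log(1/\delta))$ observations suffice for every such $j$. Hence $r_n\lesssim(n\log n)^{-1/(2+\gamma)}$, and (1.2) gives the reverse inequality. □

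## REFERENCES

BEN-DAVID, S., BIE, A., KAMATH, G. and LECHNER, T. (2023). Distribution learnability and robustness. In *Advances in Neural Information Processing Systems* **36**. arXiv:2406.17814.

BILODEAU, B., FOSTER, D. J. and ROY, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.* **51** 762–790.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

CHEN, F., FOSTER, D. J., HAN, Y., QIAN, J., RAKHLIN, A. and XU, Y. (2024). Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

HAS'MINSKII, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* **23** 794–798.

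JIA, Z., POLYANSKIY, Y. and WU, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LECHNER, T. and BEN-DAVID, S. (2023). Impossibility of characterizing distribution learning: a simple solution to a long-standing problem. arXiv:2304.08712.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

SHROTRIYA, S. and NEYKOV, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

WONG, W. H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

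WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
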